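# Exact Convergence Criteria for Nonstationary Iterated Thresholding Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang, Donatelli and Chan introduced two nonstationary thresholding algorithms for image deblurring, NITTA and NMLBA. They identified the limits assuming both that the parameters $\alpha_n$ tend to a positive number and that the iterates converge. We remove the second assumption and, for matrices, determine exactly which positive sequences $\{\alpha_n\}$ work. NITTA converges if and only if the stationary functionals attached to the cluster points of $\{\alpha_n\}$ share a minimizer. Thus it converges whenever $\{\alpha_n\}$ does, with no summability, monotonicity or uniqueness hypothesis. For nontrivial data, NMLBA converges to the intended solution if and only if $\sum\alpha_n^{-1}=\infty$. The first criterion remains valid on $\ell^2$ if $\inf\alpha_n>0$ or a least squares solution exists. The second fails on $\ell^2$: we construct a compact operator, exact data and parameters $\alpha_n\to0$ for which NMLBA does not converge in norm. Hence monotonicity cannot be dropped from a convergence theorem of Jin and Lu.

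## 1 Introduction

In frame-based image deblurring, a coefficient vector $f$ has to be recovered from an observation

$$g=Kf+e,$$

where $e$ is noise and $K$ is a synthesis operator followed by a blur. We let $K$ be any nonzero bounded linear operator from the real space $\ell^2=\ell^2(\Lambda)$ to a real Hilbert space. The index set $\Lambda$ is finite or countable, and the *matrix case* is that of finite $\Lambda$.

For $\mu>0$, let $[\mathbf S_\mu(z)]_i=\operatorname{sgn}(z_i)(|z_i|-\mu)_+$. Building on iterative soft thresholding [7] and the modified linearized Bregman algorithm [5], Huang, Donatelli and Chan [10] proposed two methods with variable parameters $\alpha_n>0$. The nonstationary iterated Tikhonov thresholding algorithm (NITTA) is

$$f^n=\mathbf S_\mu\big(f^{n-1}+K^*(KK^*+\alpha_nI)^{-1}(g-Kf^{n-1})\big).\tag{1}$$

The nonstationary modified linearized Bregman algorithm (NMLBA) starts from $z^0=f^0=0$ and reads

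$$z^n=z^{n-1}+K^*(KK^*+\alpha_nI)^{-1}(g-Kf^{n-1}),\qquad f^n=\mathbf S_\mu(z^n).\tag{2}$$

The main results of [10], Theorems 7 and 10, concern matrices and parameters $\alpha_n\to\bar\alpha\in(0,\infty)$. They state that *if* (1) or (2) converges, then the limit solves the corresponding stationary problem.

Convergence itself is known under further hypotheses. When $\sum|\alpha_n-\bar\alpha|<\infty$, one can treat (1) as a forward–backward iteration with summable errors [6]. This covers the geometric parameters used in [10]; see [1] for a related inexact method. For nonautonomous convex evolutions, convergence criteria rest on conditions such as summability or finite length of a path of minimizers [2]. For (2), the closest result is that of Jin and Lu [11], who prove norm convergence in Hilbert space when $\{\alpha_n\}$ is decreasing.

We prove three results.

1. Suppose that $\inf\alpha_n>0$ or that a least squares solution exists, as it always does for matrices. Then NITTA converges in norm exactly when the functionals belonging to the cluster points of $\{\alpha_n\}$ have a common minimizer. If $\alpha_n\to\bar\alpha\in(0,\infty)$, however slowly or irregularly, we also bound the distance to the limit (Theorem 7).
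2. For matrices and $K^*g\ne0$, NMLBA converges to the intended solution exactly when $\sum\alpha_n^{-1}=\infty$, and we give a rate. On $\ell^2$ the criterion persists if an $\ell^1$ least squares solution exists and either $K$ has closed range, or $\inf\alpha_n>0$, or $\{\alpha_n\}$ decreases up to a constant factor (Theorem 9).
3. Without such a restriction, NMLBA can fail to converge in norm on $\ell^2$, even if $\alpha_n\to0$ and the data are exact and come from a vector with one nonzero entry (Theorem 11).

The first and third results need the new arguments; the second refines the method of [11]. The difficulty in the first is that minimizers need not be unique, so nonsummable perturbations might move the iterates along the solution set forever. This does happen for other convex penalties, as an example in Section 4.1 shows.

Section 2 fixes notation and recalls earlier results. Section 3 studies the stationary minimizers and rules out drift along them. Section 4 contains the convergence theorems, Section 5 the counterexample, and Section 6 the conclusions.

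## 2 Iterated Tikhonov Operators

Let $\Pi$ be the orthogonal projector onto $\mathrm{Null}(K)^\perp$. Least squares solutions are the solutions of

$$K^*Kf=K^*g.\tag{3}$$

When (3) is solvable in $\ell^2$, we write $K^\dagger g$ for its minimum norm solution. The linear method is completely understood.

**Theorem 1 ([4])** *Let (3) be solvable and $K^*g\neq0$. The iteration (1) with $f^0=0$ and without thresholding converges to $K^\dagger g$ if and only if*

$$\sum_{n=1}^\infty\alpha_n^{-1}=\infty.\tag{4}$$

When (3) has a solution in $\ell^1$, let $f^\dagger$ be the unique minimizer, among the solutions of (3), of

$$H(f)=\mu\|f\|_1+\tfrac12\|f\|^2 .$$

This is the limit identified in [10, Theorem 10], because the minimizers of $\|Kf-g\|_P^2=\langle Kf-g,P(Kf-g)\rangle$ with $P=(KK^*+\bar\alpha I)^{-1}$ are the solutions of (3). Taking the penalty $H$ and both step size constants equal to one in [11] gives the following.

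**Theorem 2 ([11], Theorem 2.2)** *If $Kf=g$ has a solution in $\ell^1$ and $\{\alpha_n\}$ is decreasing, then the iterates $f^n$ of (2) converge in norm to $f^\dagger$.*

These two theorems are quoted only for comparison. Our rate estimates use Hoffman's bound.

**Lemma 3 ([9])** *If $Z=\{x\in\mathbb R^d:Ax=a,\ Bx\le b\}$ is nonempty, there is $C$ such that $\operatorname{dist}(x,Z)\le C(\|Ax-a\|+\|(Bx-b)_+\|)$ for all $x\in\mathbb R^d$.*

For $0<\alpha<\infty$ put

$$Q_\alpha=(K^*K+\alpha I)^{-1}K^*K,\qquad c_\alpha=(K^*K+\alpha I)^{-1}K^*g .$$

The correction term in (1) and (2) is $c_{\alpha_n}-Q_{\alpha_n}f^{n-1}$. Set $Q_\infty=0$ and $c_\infty=0$. If (3) is solvable, set also $Q_0=\Pi$ and $c_0=K^\dagger g$; then $c_\alpha=Q_\alpha c_0$.

We call $\alpha\in[0,\infty]$ *admissible* if $\alpha>0$ or (3) is solvable. By the spectral theorem, $c_\alpha$, $Q_\alpha f$ and $Q_\alpha^{1/2}f$ are norm continuous functions of the admissible parameter $\alpha$, for each $f$. Moreover $0\le Q_\alpha\le I$, and $\mathrm{Null}(Q_\alpha)=\mathrm{Null}(K)$ for $\alpha<\infty$.

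Recall that $f=\mathbf S_\mu(z)$ if and only if $z=f+\mu\xi$ with $\xi\in\partial\|f\|_1$, that is, with $\xi\in\ell^2$, $|\xi_i|\le1$ and $\xi_if_i=|f_i|$. Such an $f$ has finite support. The letters $c,C$ denote positive constants that do not depend on the iteration index and may change from line to line.

## 3 Thresholding near the Set of Minimizers

For $0<\alpha<\infty$, the functional of the stationary method is

$$\Phi_\alpha(f)=\|Kf-g\|^2_{(KK^*+\alpha I)^{-1}}+2\mu\|f\|_1 .$$

We add $\Phi_\infty(f)=2\mu\|f\|_1$ and, if $0$ is admissible, $\Phi_0(f)=\|\Pi f-K^\dagger g\|^2+2\mu\|f\|_1$. In every case, up to an additive constant,

$$\Phi_\alpha(f)=\langle Q_\alpha f,f\rangle-2\langle c_\alpha,f\rangle+2\mu\|f\|_1 .$$

Let $X_\alpha$ be the set of its minimizers. The optimality condition is

$$f\in X_\alpha\iff c_\alpha-Q_\alpha f\in\mu\,\partial\|f\|_1\iff f=\mathbf S_\mu(f+c_\alpha-Q_\alpha f).\tag{5}$$

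### 3.1 Structure of the minimizers

The following facts are standard for $\ell^1$ regularization.

**Lemma 4** *For admissible $\alpha$, the set $X_\alpha$ is nonempty, convex and compact, and its elements are supported in a common finite set. For each $x\in X_\alpha$,*

$$X_\alpha=\{f:\ Kf=Kx,\ \|f\|_1=\|x\|_1\}.$$

*In particular, two such sets are either equal or disjoint.*

**Proof:** Since $X_\infty=\{0\}$, let $\alpha<\infty$. The functional is convex, lower semicontinuous and coercive, so $X_\alpha$ is nonempty, closed, bounded and convex. Its quadratic part depends only on $Kf$ and is strictly convex in every direction outside $\mathrm{Null}(K)$. Hence $Kf$, and then $\|f\|_1$, is constant on $X_\alpha$, and the formula follows.

The vector $p=c_\alpha-Q_\alpha x\in\ell^2$ is therefore the same for all $x\in X_\alpha$. By (5), every minimizer is supported in the finite set $\{i:|p_i|=\mu\}$. This also gives compactness. □

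### 3.2 Absence of drift

The next lemma is the key to NITTA. The corrections $v^m$ in it are restricted only in direction, not in size. Testing against an interior point is a classical device for reflected equations [15]. Here the test point lies in the relative interior of the solution set, at a depth proportional to the distance of the iterates from that set.

**Lemma 5** *Let $X=X_\alpha$ with $\alpha$ admissible. There is $C_X$ such that every sequence of the form*

$$f^m=\mathbf S_\mu(f^{m-1}+v^m),\qquad v^m\in\mathrm{Null}(K)^\perp,$$

*satisfies, for all $n$,*

$$\sup_{m\ge n}\|f^m-f^n\|\le C_X\sup_{m\ge n}\operatorname{dist}(f^m,X).\tag{6}$$

**Proof:** The case $X=\{0\}$ is trivial. Otherwise let $\Gamma$ be the union of the supports of the elements of $X$, a finite set. Two elements of $X$ cannot have opposite signs at an index, since their midpoint would have smaller $\ell^1$ norm. So there is a vector $s$, equal to $\pm1$ on $\Gamma$ and zero elsewhere, with $s_ix_i=|x_i|$ for all $x\in X$. By averaging, choose $x^\circ\in X$ with support $\Gamma$. Put $\rho=\min_{i\in\Gamma}|x_i^\circ|$ and $D=\operatorname{diam}X$.

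Let $R$ be the orthogonal projector onto $V=\operatorname{span}(X-X)$. By Lemma 4, $V\subset\mathrm{Null}(K)$ and $s\perp V$. Thus $Rv^m=0$ and $Rs=0$.

Let $\delta=\sup_{m\ge n}\operatorname{dist}(f^m,X)$. If $\delta\ge\rho$, then $\|f^m-f^n\|\le2\delta+D\le(2+D/\rho)\delta$. Suppose that $\delta<\rho$. Let $x$ be the point of $X$ nearest to $f^n$, and set

$$y=(1-\delta/\rho)x+(\delta/\rho)x^\circ\in X .$$

Using $X\subset y+V$ for the last inequality, we have

$$\|f^n-y\|\le\delta+D\delta/\rho,\qquad s_iy_i\ge\delta\ \ (i\in\Gamma),\qquad\|(I-R)(f^m-y)\|\le\delta\ \ (m\ge n).$$

For $m>n$ write $f^{m-1}+v^m=f^m+\mu\xi$ with $\xi\in\partial\|f^m\|_1$. Let $\nu$ equal $\xi-s$ on $\Gamma$ and zero elsewhere. Then

$$R(f^{m-1}-y)=R(f^m-y)+\mu R\nu.\tag{7}$$

If $\nu_i\ne0$, then $s_if^m_i\le0$ and $\nu_i=-s_i|\nu_i|$, so $\nu_i(f^m_i-y_i)\ge\delta|\nu_i|$. Consequently

$$\langle R\nu,R(f^m-y)\rangle=\langle\nu,f^m-y\rangle-\langle\nu,(I-R)(f^m-y)\rangle\ge\delta\|\nu\|_1-\delta\|\nu\|\ge0 .$$

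By (7), $\|R(f^m-y)\|$ is nonincreasing for $m\ge n$. Hence $\|f^m-y\|\le\|f^n-y\|+\delta$, and (6) holds with $C_X=3+2D/\rho$. □

## 4 Convergence of the Nonstationary Methods

### 4.1 Convergence criterion for NITTA

Let $\mathcal A$ be the set of cluster points of $\{\alpha_n\}$ in $[0,\infty]$. The following assumption says that all of them are admissible. It is automatic for matrices.

**Assumption 1** *Either $\inf_n\alpha_n>0$, or (3) has a solution in $\ell^2$.*

**Lemma 6** *Let Assumption 1 hold, and suppose that $X_a=X$ for all $a\in\mathcal A$. Then the iterates (1) satisfy $d_n:=\operatorname{dist}(f^n,X)\to0$.*

**Proof:** For $x\in X$ and admissible $\alpha$, put $p_\alpha=c_\alpha-Q_\alpha x$ and

$$G_\alpha(f)=\Phi_\alpha(f)-\Phi_\alpha(x)=\|Q_\alpha^{1/2}(f-x)\|^2-2\langle p_\alpha,f-x\rangle+2\mu(\|f\|_1-\|x\|_1).\tag{8}$$

By Lemma 4, neither $p_\alpha$ nor $G_\alpha$ depends on the choice of $x\in X$.

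As in [7], $f^n$ minimizes the surrogate $\Phi_{\alpha_n}(f)+\|(I-Q_{\alpha_n})^{1/2}(f-f^{n-1})\|^2$, which is $\|f\|^2$ plus a convex function. Therefore

$$\Phi_{\alpha_n}(f^n)+\|f^n-x\|^2\le\Phi_{\alpha_n}(x)+\|f^{n-1}-x\|^2 .$$

Taking $x\in X$ nearest to $f^{n-1}$, we get

$$d_n^2+G_{\alpha_n}(f^n)\le d_{n-1}^2.\tag{9}$$

Fix $\delta>0$. We claim that there are $\kappa>0$ and $n_0$ such that

$$G_{\alpha_n}(f)\ge\kappa\quad\text{whenever } n\ge n_0\text{ and }\operatorname{dist}(f,X)\ge\delta.\tag{10}$$

Since $G_{\alpha_n}$ is convex and vanishes on $X$, it suffices to treat $\operatorname{dist}(f,X)=\delta$. If the claim fails, there are $n_k\to\infty$ and $y_k$ with $\operatorname{dist}(y_k,X)=\delta$ and $G_{\alpha_{n_k}}(y_k)<1/k$. Passing to a subsequence, assume that $y_k\rightharpoonup y$ and $\alpha_{n_k}\to a\in\mathcal A$. Then

$$p_{\alpha_{n_k}}\to p_a,\qquad Q_{\alpha_{n_k}}^{1/2}(y_k-x)\rightharpoonup Q_a^{1/2}(y-x).$$

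By (8), $\{y_k\}$ is bounded in $\ell^1$, so $y\in\ell^1$. Dominated convergence gives $\|y_k\|_1-\|y_k-y\|_1\to\|y\|_1$. Passing to the limit in (8),

$$G_a(y)+2\mu\limsup_k\|y_k-y\|_1\le0 .$$

As $G_a\ge0$, with equality only on $X$, we obtain $y\in X$ and $y_k\to y$ in norm. This contradicts $\operatorname{dist}(y_k,X)=\delta$ and proves (10).

By (9) and (10), for $n\ge n_0$ the inequality $d_n\ge\delta$ implies $d_n^2\le d_{n-1}^2-\kappa$. So $d_n$ eventually falls below $\delta$ and stays there. □

**Theorem 7** *Let Assumption 1 hold and let $f^0\in\ell^2$ be arbitrary.*

*(i) The iterates (1) converge in norm if and only if the functionals $\Phi_a$, $a\in\mathcal A$, have a common minimizer. The limit $f^\star$ is then such a minimizer. In particular, if $\alpha_n\to\bar\alpha\in[0,\infty]$, the iterates converge to a minimizer of $\Phi_{\bar\alpha}$.*

*(ii) If $\alpha_n\to\bar\alpha\in(0,\infty)$, there are $C$ and $\theta\in(0,1)$ such that*

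$$\|f^n-f^\star\|\le C\Big(\theta^n+\sup_{k\ge1}\theta^{(n-k)_+}|\alpha_k-\bar\alpha|\Big).\tag{11}$$

**Proof:** (i) Suppose that $f^n\to f^\star$ and $a\in\mathcal A$. Passing to the limit in (1) along a subsequence with $\alpha_n\to a$, and using (5), gives $f^\star\in X_a$.

Conversely, if there is a common minimizer, all $X_a$ with $a\in\mathcal A$ equal one set $X$ by Lemma 4. Lemma 6 gives $d_n\to0$. The corrections in (1) lie in $\mathrm{Ran}(K^*)$, so $\{f^n\}$ is a Cauchy sequence by Lemma 5. Its limit belongs to $X$.

(ii) Write $X=X_{\bar\alpha}$, $Q=Q_{\bar\alpha}$ and $p=p_{\bar\alpha}$. We first verify a quadratic growth estimate of the kind used for stationary thresholding in [3, 8]. Put

$$E=\{i:|p_i|=\mu\},\qquad\omega=\mu-\sup_{i\notin E}|p_i|>0,$$

with $\sup\emptyset=0$. Let $\mathcal C$ be the cone of vectors supported in the finite set $E$ with $p_if_i\ge0$ for all $i$, and let $f'$ be the projection of $f$ onto $\mathcal C$. For $x\in X$ we have $\langle p,x\rangle=\mu\|x\|_1$, so

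$$G_{\bar\alpha}(f)=\|Q^{1/2}(f-x)\|^2+2\sum_i(\mu|f_i|-p_if_i)\ge\|Q^{1/2}(f-x)\|^2+2\omega\|f-f'\| .$$

The equality also shows that $X=\{f\in\mathcal C:Q^{1/2}(f-x)=0\}$. Lemma 3 in $\mathbb R^E$ gives $\operatorname{dist}(f',X)\le C\|Q^{1/2}(f'-x)\|$. Hence $d=\operatorname{dist}(f,X)$ satisfies

$$\|f-f'\|\le d\le C\big(\|Q^{1/2}(f-x)\|+\|f-f'\|\big).$$

It follows that $G_{\bar\alpha}(f)\ge cd^2$ when $d\le1$.

Near $\bar\alpha$, both $Q_\alpha$ and $p_\alpha$ are Lipschitz in norm. Taking $x$ nearest to $f^n$ in (8), and writing $\Delta_n=|\alpha_n-\bar\alpha|$, we find $G_{\alpha_n}(f^n)\ge cd_n^2-C\Delta_nd_n$ for large $n$. Then (9) gives $(1+c)d_n^2\le d_{n-1}^2+C\Delta_nd_n$, so

$$d_n\le\theta^2d_{n-1}+C\Delta_n,\qquad\theta=(1+c)^{-1/4}.$$

After enlarging $C$, we have $d_m\le C(\theta^{2m}+\sum_{k\le m}\theta^{2(m-k)}\Delta_k)$ for all $m$. If $m\ge n$ and $k\le m$, then $\theta^{2(m-k)}\le\theta^{m-k}\theta^{(n-k)_+}$. Thus $\sup_{m\ge n}d_m$ obeys the bound in (11), and Lemma 5 completes the proof. □

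By (11), geometrically convergent parameters give linear convergence. For $\beta>0$, a parameter error $O(n^{-\beta})$ or $O((\log n)^{-\beta})$ gives an error of the same order in the iterates. These orders cannot be improved. Indeed, for the scalar problem $K=1$, $g>\mu(1+\bar\alpha)$, the error $h^n=f^n-f^\star$ eventually satisfies

$$(1+\alpha_n)h^n-\alpha_nh^{n-1}=-\mu(\alpha_n-\bar\alpha).$$

Theorem 7 does not follow from convexity alone. On $\mathbb R^2$ take $K(x,u)=x$ and $g=2$, and replace $\mathbf S_\mu$ by the proximal map of the convex function

$$J(x,u)=x+\frac{(x_+)^2}{2+u}+\frac{(x_-)^2}{2-u}\quad\text{if }|u|\le1,\qquad J(x,u)=+\infty\quad\text{otherwise}.$$

For fixed $\alpha$ the iteration converges to a minimizer of $(x-2)^2/(1+\alpha)+2J(x,u)$, by [6]. This minimizer has $x>0$ and $u=1$ if $\alpha<1$, and it has $x<0$ and $u=-1$ if $\alpha>1$. Holding the parameter at $1+(-1/2)^k$ long enough, for $k=1,2,\dots$, produces divergent iterates although $\alpha_n\to1$.

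### 4.2 Convergence criterion for NMLBA

We view (2) as a preconditioned gradient method for a dual functional, as in [16, 11].

**Lemma 8** *Let $\hat f\in\ell^1$ solve (3), and put $\Psi(z)=\frac12\|\mathbf S_\mu(z)\|^2-\langle z,\hat f\rangle+H(\hat f)$. For the iterates (2), set $h^n=f^n-\hat f$ and $q_n=\langle Q_{\alpha_n}h^{n-1},h^{n-1}\rangle$. Then $z^n=z^{n-1}-Q_{\alpha_n}h^{n-1}$ and*

$$\tfrac12\|h^n\|^2\le\Psi(z^n)\le\Psi(z^{n-1})-\tfrac12q_n.\tag{12}$$

*In particular, $\|h^n\|^2\le2H(\hat f)$ and $\sum q_n<\infty$.*

**Proof:** The recursion follows from $c_\alpha=Q_\alpha\hat f$. For $f=\mathbf S_\mu(z)$ and $z=f+\mu\xi$, direct calculation gives

$$\Psi(z)=\tfrac12\|f-\hat f\|^2+\mu\big(\|\hat f\|_1-\langle\xi,\hat f\rangle\big)=H(\hat f)-H(f)+\langle z,f-\hat f\rangle.\tag{13}$$

This proves the first inequality. The gradient $\nabla\Psi(z)=\mathbf S_\mu(z)-\hat f$ is 1-Lipschitz, so

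$$\Psi(z^n)\le\Psi(z^{n-1})-q_n+\tfrac12\|Q_{\alpha_n}h^{n-1}\|^2 .$$

Now use $Q_{\alpha_n}^2\le Q_{\alpha_n}$ and $\Psi(0)=H(\hat f)$. □

**Theorem 9** *Suppose that (3) has a solution in $\ell^1$ and that $K^*g\ne0$. Let $\{f^n\}$ be generated by (2).*

*(i) $Kf^n\to Kf^\dagger$ if and only if (4) holds.*

*(ii) Suppose that $K$ has closed range, or $\inf_n\alpha_n>0$, or $\sup_{j\le n}\alpha_n/\alpha_j<\infty$, the supremum being over all pairs $j\le n$. Then $f^n\to f^\dagger$ in norm if and only if (4) holds.*

*(iii) In the matrix case, (4) implies*

$$\|f^n-f^\dagger\|\le C\exp\Big(-c\sum_{j=1}^n\frac1{1+\alpha_j}\Big).$$

**Proof:** Apply Lemma 8 with $\hat f=f^\dagger$. Put

$$L=\|K\|^2,\qquad t_n=\|Q_{\alpha_n}\|=\frac L{L+\alpha_n},\qquad a_n=\|Kh^n\|.$$

Condition (4) is equivalent to $\sum t_n=\infty$. Since $\mathbf S_\mu$ is nonexpansive,

$$\|h^n-h^{n-1}\|\le\|Q_{\alpha_n}h^{n-1}\|.\tag{14}$$

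(i) By (14), $\|\Pi h^n\|\ge(1-t_n)\|\Pi h^{n-1}\|$. Also $\Pi h^0\ne0$, because $K^*g\ne0$. Hence $a_n>0$ for all $n$. Again by (14), $a_n\ge(1-L/\alpha_n)a_{n-1}$. If (4) fails, a tail of the product of these factors is positive, so $a_n\not\to0$.

Assume (4). From $Q_{\alpha_n}\ge K^*K/(L+\alpha_n)$ we get

$$t_na_{n-1}^2\le Lq_n.\tag{15}$$

By (14), $|a_n-a_{n-1}|\le(Lt_nq_n)^{1/2}$. Together with (15), this yields $|a_n^2-a_{n-1}^2|\le3Lq_n$. So $a_n$ converges. The limit is zero by (15), since $\sum q_n<\infty$ and $\sum t_n=\infty$.

(ii) Necessity follows from (i). Assume (4), and let $B_n=Q_{\alpha_n}/t_n$. We first check that

$$B_j\le CB_n\qquad(j\le n).\tag{16}$$

As a function of $K^*K$, the operator $B_n$ is given by $(\lambda/L)\psi(\lambda,\alpha_n)$, where $\psi(\lambda,\alpha)=(L+\alpha)/(\lambda+\alpha)$ and $0\le\lambda\le L$. We have $1\le\psi\le1+L/(\lambda+\alpha)$. This gives (16) in the first two cases, where $\lambda+\alpha_n$ is bounded away from zero on the nonzero spectrum. In the third case $\alpha_n\le C\alpha_j$ with $C\ge1$. As $\psi$ is nonincreasing in $\alpha$, we get $\psi(\lambda,\alpha_n)\ge\psi(\lambda,C\alpha_j)\ge\psi(\lambda,\alpha_j)/C$.

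We now use the record-minimum argument of [11], with normalized residuals $b_n=q_n/t_n>0$. Since $\liminf b_n=0$, the set $\mathcal N=\{n:b_n=\min_{j\le n}b_j\}$ is infinite. For $n\in\mathcal N$ and $j<n$, the Cauchy–Schwarz inequality and (16) give

$$|\langle z^j-z^{j-1},h^{n-1}\rangle|=t_j|\langle B_jh^{j-1},h^{n-1}\rangle|\le Ct_j(b_jb_n)^{1/2}\le Cq_j .$$

For fixed $m$ we have $z^m\in\mathrm{Ran}(K^*)$, so $\langle z^m,h^{n-1}\rangle\to0$ by (i). Summing over $m<j<n$ and then letting $m\to\infty$ shows that $\langle z^{n-1},h^{n-1}\rangle\to0$ along $\mathcal N$.

The sequence $\{f^n\}$ is bounded, and its weak cluster points solve (3) by (i). Weak lower semicontinuity gives $\liminf H(f^n)\ge H(f^\dagger)$. By (13), $\Psi(z^{n-1})\to0$ along $\mathcal N$. Then (12) gives $h^n\to0$ for the whole sequence.

(iii) We use an error bound; compare [13] for the stationary method. The optimality condition for $f^\dagger$ says that the polyhedron $Z=\mathrm{Ran}(K^*)\cap\mathbf S_\mu^{-1}(f^\dagger)$ is nonempty. By (ii), for large $n$ the vectors $f^n$ and $f^\dagger$ have the same signs on the support of $f^\dagger$. Then $\Psi(z^n)=\frac12\|h^n\|^2$ by (13), and the distance from $z^n$ to the box $\mathbf S_\mu^{-1}(f^\dagger)$ is $\|h^n\|$.

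Lemma 3 provides $z\in Z$ with $\|z^n-z\|\le C\|h^n\|$. Since $\mathbf S_\mu$ is firmly nonexpansive,

$$\|h^n\|^2\le\langle z^n-z,h^n\rangle=\langle z^n-z,\Pi h^n\rangle\le C\|h^n\|\,a_n .$$

Thus $\Psi(z^n)\le Ca_n^2$. By (12) and (15), $\Psi(z^{n+1})\le(1-ct_{n+1})\Psi(z^n)$ for large $n$. The estimate follows, because $t_n$ is comparable to $1/(1+\alpha_n)$. □

If $K^*g=0$, then $f^n=f^\dagger=0$ for all $n$. Hence Theorems 7 and 9 make both main theorems of [10] unconditional.

## 5 A Divergent Example in Infinite Dimensions

We now show that the extra hypothesis in Theorem 9(ii) cannot be omitted. The iteration will pass a coefficient of fixed size from each coordinate to the next. Turning a vector through a right angle by many small projections, with little loss, is the idea behind the divergent products of projections in [14, 12]. Here it must be realized with the commuting operators $Q_\alpha$ of a single $K$. Thresholding makes this possible, because it hides the coordinates that keep the singular vectors orthogonal.

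We begin with one transfer in the plane.

**Lemma 10** *For every $\varepsilon>0$ there are unit vectors $u_1,\dots,u_m\in\mathbb R^2$, numbers $\tau_1,\dots,\tau_m>0$ and $\eta\in(0,1)$ with the following property. Let $\gamma_1,\dots,\gamma_m\in(0,1]$, and start from a point $x$ with $2\le x_1\le26$ and $|x_2|\le\eta$. For $j=1,\dots,m$ in turn, perform $\lceil\tau_j/\gamma_j\rceil$ steps*

$$x\leftarrow x-\gamma_j\big(\langle u_j,\mathbf S_1(x)\rangle u_j+r\big),\qquad\|r\|\le\eta,\tag{17}$$

*where $r$ may change at each step. Then the final value of $x_2$ is at least the initial value of $x_1$ minus $\varepsilon$.*

**Proof:** Let $m\ge3$ and $\varphi=\pi/(2m)$. Write the initial $x_1$ as $1+b$, with $1\le b\le25$. Define $y^0=(1+b,0)$ and, for $1\le j\le m$,

$$u_j=(-\sin j\varphi,\cos j\varphi),\qquad\rho_j=(b\cos\varphi-\sin\varphi)\cos^{j-1}\varphi>0,$$

$$y^j=(1,1)+\rho_j(\cos j\varphi,\sin j\varphi).$$

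Then $y^m=(1,1+\rho_m)$, and $\rho_m\to b$ uniformly in $b$ as $m\to\infty$. Fix $m$ such that $\rho_m\ge b-\varepsilon/2$ for all $b\in[1,25]$.

The difference $y^{j-1}-y^j$ is a multiple of $u_j$ of length at most 26, and $\langle u_j,\mathbf S_1(y^j)\rangle=0$. On the segment between these points the first coordinate is at least 1. Hence, for $y=y^j+tu_j$ on that segment,

$$\langle u_j,\mathbf S_1(y)\rangle=\beta t\quad\text{with some }\beta\in[\sin^2\varphi,1].$$

A step with $r=0$ multiplies $t$ by $1-\gamma_j\beta$. So the unperturbed $j$th phase, started at $y^{j-1}$, stays on the segment and ends within $26\exp(-\tau_j\sin^2\varphi)$ of $y^j$.

The unperturbed step is $(1+\gamma_j)$-Lipschitz, and $\gamma_j\lceil\tau_j/\gamma_j\rceil\le\tau_j+1$. Let $D_j$ be the distance from the actual point to $y^j$ after phase $j$. The discrete Gronwall inequality gives

$$D_0\le\eta,\qquad D_j\le\exp(\tau_j+1)\,(D_{j-1}+\eta)+26\exp(-\tau_j\sin^2\varphi).$$

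Choose $\tau_m,\tau_{m-1},\dots,\tau_1$ sufficiently large, in this order, and then $\eta$ sufficiently small. This makes $D_m\le\varepsilon/2$, independently of $b$ and of the $\gamma_j$. □

**Theorem 11** *For every $\mu>0$ there are a countable set $\Lambda$, a compact self-adjoint operator $K$ on $\ell^2(\Lambda)$, a vector $\hat f$ with one nonzero entry, and positive parameters $\alpha_n\to0$ such that the iterates $f^n$ of (2) with $g=K\hat f$ do not converge in norm.*

**Proof:** By scaling $\hat f$ we may take $\mu=1$.

*Step 1: parameters.* For each $k\ge1$, apply Lemma 10 with $\varepsilon=2^{-k}$. This gives $m_k$, $\eta_k$, and $u_i,\tau_i$ for the *labels* $i=(k,j)$, $1\le j\le m_k$. We say that these labels form *stage* $k$. Stage 0 consists of one label, denoted $0$, and $m_0=1$. Two distinct labels are *neighbors* if their stages differ by at most one.

For $k\ge1$ choose $\delta_k>0$ so small that $\sigma_k=50(m_{k-1}+m_k+m_{k+1})\delta_k$ satisfies

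$$\sigma_k\le\eta_k,\qquad\sigma_k\sum_{j=1}^{m_k}(\tau_{(k,j)}+1)\le\eta_{k+1}.\tag{18}$$

We claim that there are positive $\gamma_i,\lambda_i$ with

$$\gamma_0=\tfrac14,\qquad\sum_{i\ne0}(2\gamma_i)^{1/2}\le\tfrac14,\qquad\sum_i\lambda_i<\infty,$$

such that, whenever $i$ is in stage $k\ge1$ and $l$ is a neighbor of $i$,

$$\gamma_l\frac{\lambda_l}{\lambda_l+\lambda_i}\le\delta_k\gamma_i.\tag{19}$$

To see this, orient each pair of neighbors. Within a stage, put $(k,j)\prec(k,j')$ if $j<j'$. Between adjacent stages, let the label in the odd stage precede the one in the even stage. For (19) it suffices that

$$\gamma_l\le\delta_k\gamma_i\quad\text{if }l\prec i,\qquad\qquad\gamma_l\lambda_l\le\delta_k\gamma_i\lambda_i\quad\text{if }i\prec l .$$

Choose the $\gamma$'s first on the even stages and then on the odd stages, with $j$ decreasing within each stage. Then choose the $\lambda$'s first on the odd stages and then on the even stages, with $j$ increasing. Each number is subject to finitely many positive upper bounds involving numbers already chosen, so it can also be made small enough for the summability requirements. No upper bound is imposed on $\gamma_0$. This proves the claim.

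Set $\alpha_1=\lambda_0$. Then run through the labels $i=(k,j)$ lexicographically, using $\alpha_n=\lambda_i$ for $\lceil\tau_i/\gamma_i\rceil$ consecutive steps. Clearly $\alpha_n\to0$. Let $n_k$ be the last step of stage $k$, so that $n_0=1$.

*Step 2: the operator.* The set $\Lambda$ consists of the *main indices* $0,1,2,\dots$, with unit vectors $\mathbf e_k$, and of disjoint finite blocks. There is one block for each unordered pair $\{i,l\}$ of equal or neighboring labels. It has $(25n_{k+1})^2$ elements, where $k$ is the larger of the two stages. Let $\phi_{il}=\phi_{li}$ be its indicator vector, normalized to have norm one.

Put $w_0=(\mathbf e_0+\mathbf e_1)/2$ and, for $i$ in stage $k\ge1$,

$$w_i=(2\gamma_i)^{1/2}(u_{i,1}\mathbf e_k+u_{i,2}\mathbf e_{k+1}).$$

Thus $\|w_i\|^2=2\gamma_i$ for all labels, and $\sum_i\|w_i\|<1$. For neighbors $i,l$, choose $b_{il},b_{li}$ of equal modulus with $b_{il}b_{li}=-\langle w_i,w_l\rangle$. Define

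$$v_i=w_i+b_{ii}\phi_{ii}+\sum_{l\text{ neighbor of }i}b_{il}\phi_{il},$$

where $b_{ii}$ is chosen so that $\|v_i\|=1$. This is possible because

$$\|w_i\|^2+\sum_{l\ne i}|\langle w_i,w_l\rangle|\le\|w_i\|\sum_l\|w_l\|<1 .$$

The vectors of neighbors are orthogonal by construction, and the vectors of other distinct labels have disjoint supports. So $\{v_i\}$ is orthonormal, and

$$Kf=\sum_i\lambda_i^{1/2}\langle v_i,f\rangle v_i$$

is compact and self-adjoint. Let $\hat f=24\mathbf e_0$. Iteration (2) becomes

$$z^n=z^{n-1}-\sum_l\frac{\lambda_l}{\lambda_l+\alpha_n}\langle v_l,f^{n-1}-\hat f\rangle v_l.\tag{20}$$

*Step 3: the relevant blocks stay below the threshold.* Since $2H(\hat f)=624$, Lemma 8 gives $\|f^n-\hat f\|\le25$ and hence $\|z^n\|\le25n$. By (20), $z^n$ is constant on each block. The block sizes therefore ensure that, for $n\le n_k$, the vector $f^n$ vanishes on every block involving a label of stage at least $k-1$. Throughout stage $k\ge1$ we thus have

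$$\langle v_l,f^{n-1}-\hat f\rangle=\langle w_l,f^{n-1}-\hat f\rangle\quad\text{for all }l\text{ of stage at least }k-1.\tag{21}$$

Consider a step of stage $k$ that uses the label $i$. By (19) and (21), the term of a neighbor $l$ in (20), restricted to the main indices, has norm at most

$$25\|w_l\|^2\frac{\lambda_l}{\lambda_l+\lambda_i}\le50\delta_k\gamma_i .$$

All neighbors together contribute at most $\sigma_k\gamma_i$ on the main indices.

*Step 4: the moving coefficient.* We prove by induction on $k\ge1$ that, at time $n_{k-1}$,

$$z_k\ge2+2^{1-k},\qquad|z_{k+1}|\le\eta_k,\qquad z_p=0\ \text{ for all main indices }p\ge k+2.\tag{22}$$

The first step gives $z^1=6v_0$, so $z^1_1=3$ and (22) holds for $k=1$.

Assume (22) for some $k$. The bound $\|f^n-\hat f\|\le25$ gives $z_k\le26$. In a step of stage $k$ with label $i$, the pair $x=(z_k,z_{k+1})$ is affected only by $i$ and its neighbors. Since $\alpha_n=\lambda_i$, the term of $i$ changes $x$ by $-\gamma_i\langle u_i,\mathbf S_1(x)\rangle u_i$, by (21). Step 3 and (18) show that $x$ obeys (17). Lemma 10 then gives $z_{k+1}\ge2+2^{-k}$ at time $n_k$.

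It remains to follow the main indices $p\ge k+2$ during stage $k$. As long as $|z_p|\le1$ for all of them, the labels of stages $k+2$ and higher contribute nothing to (20), by (21). In that case $z_p$ remains zero for $p\ge k+3$, and $z_{k+2}$ is moved only by the labels of stage $k+1$. These are neighbors of the current label. By Step 3 and (18), their accumulated effect is at most

$$\sigma_k\sum_{i\text{ in stage }k}\gamma_i\lceil\tau_i/\gamma_i\rceil\le\eta_{k+1}<1 .$$

By induction over the steps, the condition $|z_p|\le1$ persists through the stage. This proves (22) for $k+1$.

Consequently $[f^{n_{k-1}}]_k\ge1$ for every $k\ge1$, which is impossible for a norm convergent sequence in $\ell^2$. □

The parameters in this example satisfy (4). By Theorem 1, the same iteration without thresholding converges.

## 6 Conclusions

For matrices, the parameter sequences that make NITTA converge, and those that make NMLBA converge to $f^\dagger$, are now characterized. In particular, the hypothesis $\alpha_n\to\bar\alpha\in(0,\infty)$ of [10] suffices by itself for both methods. On $\ell^2$ the two methods differ. The criterion for NITTA carries over under Assumption 1, whereas (4) alone does not give norm convergence of NMLBA.

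Our results concern the limit $n\to\infty$ for fixed data and do not address stopping rules. The operator in Section 5 is built for the purpose, and we do not claim that divergence occurs for convolutions with framelets. We also leave open an exact description of the parameter sequences for which NMLBA converges in norm for every bounded operator on $\ell^2$.

## References

[1] S. Aleotti, M. Donatelli, R. Krause, and G. Scarlato, *A preconditioned version of a nested primal-dual algorithm for image deblurring*, arXiv:2409.13454.

[2] H. Attouch, A. Cabot, and M.-O. Czarnecki, *Asymptotic behavior of nonautonomous monotone and subgradient evolution equations*, arXiv:1601.00767.

[3] K. Bredies and D. A. Lorenz, *Linear convergence of iterative soft-thresholding*, J. Fourier Anal. Appl., 14 (2008), pp. 813–837.

[4] M. Brill and E. Schock, *Iterative solution of ill-posed problems: a survey*, in Model Optimization in Exploration Geophysics, Vieweg, 1987.

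[5] J. F. Cai, S. Osher, and Z. Shen, *Linearized Bregman iterations for frame-based image deblurring*, SIAM J. Imaging Sci., 2 (2009), pp. 226–252.

[6] P. L. Combettes and V. R. Wajs, *Signal recovery by proximal forward-backward splitting*, Multiscale Model. Simul., 4 (2005), pp. 1168–1200.

[7] I. Daubechies, M. Defrise, and C. De Mol, *An iterative thresholding algorithm for linear inverse problems with a sparsity constraint*, Comm. Pure Appl. Math., 57 (2004), pp. 1413–1457.

[8] G. Garrigos, L. Rosasco, and S. Villa, *Thresholding gradient methods in Hilbert spaces: support identification and linear convergence*, arXiv:1712.00357.

[9] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[10] J. Huang, M. Donatelli, and R. Chan, *Nonstationary iterated thresholding algorithms for image deblurring*, Inverse Probl. Imaging, 7 (2013), pp. 717–736.

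[11] Q. Jin and X. Lu, *A fast nonstationary iterative method with convex penalty for inverse problems in Hilbert spaces*, Inverse Problems, 30 (2014), 045012; arXiv:1402.6544.

[12] E. Kopecká and A. Paszkiewicz, *Strange products of projections*, arXiv:1508.05029.

[13] M.-J. Lai and W. Yin, *Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm*, SIAM J. Imaging Sci., 6 (2013), pp. 1059–1091.

[14] A. Paszkiewicz, *The Amemiya–Ando conjecture falls*, arXiv:1203.3354.

[15] H. Tanaka, *Stochastic differential equations with reflecting boundary condition in convex regions*, Hiroshima Math. J., 9 (1979), pp. 163–177.

[16] W. Yin, *Analysis and generalizations of the linearized Bregman method*, SIAM J. Imaging Sci., 3 (2010), pp. 856–877.
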